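# Exact Worst-Case Ambiguity of Nearly Separable Networks with Partial Excitation and Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of known topology in which some nodes are excited, some are measured, and some transfer functions are unknown. Legat and Hendrickx proved that local and global identifiability coincide when such a network is separable. We determine exactly how this equivalence degrades away from separability, in their single-frequency setting with complex gains.

Consider a generically locally identifiable network with $b$ excitations and $c$ measurements, in which at most $k$ vertex-disjoint paths of known edges lead from ends of unknown edges to starts of unknown edges. Generically, at most $N(b,c,k)$ choices of the unknown gains fit the data, where $N(b,c,k)$ counts the $c\times b$ standard Young tableaux with at most $c-1+k$ descents. For all $b,c,k$, this bound is attained by adding $k$ known edges to an identifiable separable network. One edge already gives $\binom{b+c}{b}-bc$ indistinguishable networks. All the solutions can be real. On larger graphs they can all have spectral radius below one if the gains are complex, and a fraction at least $2^{-k}$ of them can if the gains are real.

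## I. INTRODUCTION

A locally identifiable network can share its input-output behavior with finitely many other networks. This paper asks how many there can be, and relates the answer to the distance between the network and the class of separable networks.

### A. Problem Statement

We consider $n$ node signals $w$, excitations $r$ and measurements $y$, related by

$$w=Gw+Br,\qquad y=Cw. \tag{1}$$

The binary matrices $B$ and $C$ select $b\ge1$ excited nodes and $c\ge1$ measured nodes. The entry $G_{ij}$ is the gain of the edge $(j,i)$, and is zero if that edge is absent. We write $G=G^\bullet+G^\circ$, where $G^\bullet$ holds the known gains and $G^\circ$ the unknown gains $x_1,\dots,x_m$.

The data are the graph, the matrix $G^\bullet$, and the $c\times b$ matrix

$$F(G)=C(I-G)^{-1}B.$$

Our goal is to count the matrices $G^\circ$ that are consistent with these data.

### B. State of the Art

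Generic identifiability has path-based characterizations when every node is excited or every node is measured [1], [2]. For partial excitation and measurement, Legat and Hendrickx gave a rank test for generic *local* identifiability [3]. In [4] they introduced separable networks and proved that local and global identifiability are equivalent on them. This equivalence is what makes their combinatorial criterion a criterion for global identifiability. They knew of no network on which the two notions differ.

Such networks have since been found. The example in [5] uses equality constraints between transfer functions. Hansson [6] then gave two examples without such constraints. Each has three excitations, three measurements, nine unknown edges and exactly two solutions. These results do not say how close to separable a counterexample can be, or how many solutions it can have.

We answer both questions exactly. We measure the distance to separability by a *return number* $k$, which is zero for separable networks. Theorem 4.1 shows that, among generically locally identifiable networks with return number at most $k$, the largest generic number of solutions is

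$$N(b,c,k)=\sum_{j=0}^{k}(-1)^j\binom{bc}{j}\,\Pi(b,c,k-j), \tag{2}$$

where

$$\Pi(b,c,k)=\prod_{i=1}^{c}\prod_{j=1}^{b}\frac{i+j+k-1}{i+j-1}. \tag{3}$$

This number does not depend on the number of nodes. The case $k=0$ is the generic form of the equivalence in [4].

| $(b,c)$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | maximum over $k$ |
|---|---|---|---|---|---|---|
| $(2,2)$ | 1 | 2 | 2 | 2 | 2 | 2 |
| $(2,3)$ | 1 | 4 | 5 | 5 | 5 | 5 |
| $(3,3)$ | 1 | 11 | 31 | 41 | 42 | 42 |
| $(4,4)$ | 1 | 54 | 764 | 4312 | 12012 | 24024 |

The numbers (2) are not new. They are partial sums of higher-dimensional Narayana numbers [7], and their maximum over $k$ is the degree of a Grassmannian, familiar from pole placement [8].

Two lines of work in algebraic geometry are close to our count. Gesmundo, Hauenstein, Ikenmeyer and Landsberg [9], using a result of Aluffi [10], obtain an alternating sum of the form (2) as the degree of a variety of square matrices that have low rank after changing some entries in distinct rows and columns. Lemma 4.2 below adapts their degree inequality. Their number of changed entries cannot exceed the matrix size, whereas we need $bc$ rank-one changes of a $(c+k)\times(b+k)$ matrix. Alternating sums of this kind, and their interpretation by descents, also describe the cohomology classes of generic torus orbit closures [11], [12].

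Our proof does not rely on those results. It constructs one real solution for each tableau, and then shows that a degree bound leaves room for no others. Obtaining real solutions by degeneration is a classical idea, see e.g. [13]. The construction uses quasi-Yamanouchi tableaux [14], and the correspondence between excited Young diagrams and nonintersecting paths [15], [16]. We prove the properties of these objects that we need.

### C. Framework

**Assumptions:** As in [3], [4], we work at one frequency, so the gains are complex numbers, and we do not use noise signals. A matrix $G$ is *well-posed* if $I-G$ is invertible. The solutions that we count are well-posed matrices. The further requirement of [4], that the spectral radius $\rho(G)$ be below one, can only remove solutions. It is treated in Section V.

**Genericity:** A statement holds for *almost all* $G$ if it holds outside a proper algebraic subset of the space of all gains, known and unknown. Gains are allowed to vanish, which does not affect such statements.

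In summary:

- Excitation and measurement are partial, and some gains may be known.
- The upper bound holds for every topology and every number of unknown edges.
- The extremal networks have $m=bc$ unknown edges, as in [4].
- We make no claim about generic rational transfer functions of prescribed order.

Throughout, $\bar b=b+k$ and $\bar c=c+k$.

## II. IDENTIFIABILITY

**Definition 1.** Let $G$ be well-posed. A *solution* for $G$ is a well-posed matrix $\tilde G$, on the same graph and with the same known gains, such that $F(\tilde G)=F(G)$. The network is *globally identifiable* at $G$ if $G$ is the only solution, and *locally identifiable* at $G$ if $G$ is an isolated solution.

Let $K(G)$ be the $bc\times m$ Jacobian of $F$ with respect to the unknown gains. This is the matrix $K$ of [4]. We call a solution $\tilde G$ *regular* if $K(\tilde G)$ has rank $m$.

**Theorem 2.1** ([3, Corollary 4.1]). A network is locally identifiable at almost all $G$ if and only if $K$ has rank $m$ at some $G$. In that case it has rank $m$ at almost all $G$.

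**Lemma 2.1.** For a generically locally identifiable network, the number of solutions is the same finite number for almost all $G$, and all these solutions are regular.

**Proof:** The rational map $G\mapsto(G^\bullet,F(G))$ has an irreducible domain, and its differential is injective almost everywhere. It is therefore generically finite onto its image, and its generic fibers have a common cardinality. The image of the set where $\operatorname{rank}K<m$ has smaller dimension than the whole image. Generic fibers thus avoid that set. ∎

**Definition 2.** The number in Lemma 2.1 is the *ambiguity* of the network.

The ambiguity equals one exactly when the network is generically globally identifiable.

## III. NEARLY SEPARABLE NETWORKS

A network is *separable* [4] if its nodes split into an excited side, containing all excited nodes, and a measured side, containing all measured nodes, as follows. Every known edge stays within one side, and every unknown edge goes from the excited side to the measured side.

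**Definition 3.** A *return path* is a path of known edges from the end node of an unknown edge to the start node of an unknown edge. It may consist of a single node. The *return number* is the largest number of vertex-disjoint return paths.

The return number is computable by a maximum flow. It is zero for a separable network. After $k$ known edges are added to a separable network it is at most $k$, since every return path must use an added edge.

**Example 1.** Excite nodes 1 and 2, measure nodes 9 and 10, and let

$$\begin{aligned}
&w_1=r_1,\quad w_2=r_2,\quad w_3=x_1w_1,\quad w_4=x_2w_2,\quad w_5=w_3+w_4,\quad w_6=g\,w_5,\\
&w_7=w_2+w_6,\quad w_8=w_1+w_6,\quad w_9=w_3+x_3w_7,\quad w_{10}=w_4+x_4w_8 .
\end{aligned}$$

Then

$$F=\begin{bmatrix}x_1(1+gx_3)&x_3(1+gx_2)\\ x_4(1+gx_1)&x_2(1+gx_4)\end{bmatrix}.$$

Without the known edge $(5,6)$, the network is separable and identifiable, with excited side $\{1,2,6,7,8\}$. With this edge and $g=1$, the choices $x=(1,1,1,1)$ and $x=(-2,-2,-2,-2)$ give the same $F$. Both have $|\det K|=15$, so both persist when all gains are perturbed. The graph is acyclic, so both have spectral radius zero.

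We now turn the counting problem into a problem on matrices of rank $k$.

**Definition 4.** A *pencil of order $k$* is a $\bar c\times\bar b$ matrix function

$$Z(x)=H_0+\sum_{\alpha=1}^{bc}x_\alpha H_\alpha. \tag{4}$$

It is *elementary* if $H_1,\dots,H_{bc}$ have rank at most one. A point $x$ is *regular* if $Z(x)$ has rank $k$ and the matrices $\Lambda H_\alpha R$, $1\le\alpha\le bc$, form a basis of $\mathbb C^{c\times b}$. Here the rows of $\Lambda$ and the columns of $R$ are bases of the left and right kernels of $Z(x)$.

Regular points are unchanged when the pencil is multiplied on either side by an invertible matrix.

Suppose a $k\times k$ block $Z_{22}$ is invertible at $x$. Then $Z(x)$ has rank $k$ exactly when the Schur complement $Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ vanishes at $x$. At such a point, its derivative with respect to $x_\alpha$ is $\Lambda H_\alpha R$, with

$$\Lambda=\begin{bmatrix}I&-Z_{12}Z_{22}^{-1}\end{bmatrix},\qquad R=\begin{bmatrix}I\\-Z_{22}^{-1}Z_{21}\end{bmatrix}.$$

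Regular points are thus nondegenerate zeros of $bc$ equations in $bc$ unknowns. In particular, they persist under small perturbations of the pencil.

**Proposition 3.1.** Consider a network with return number at most $k$, and suppose $I-G^\bullet$ is invertible. If $G$ has $J$ regular solutions, then some elementary pencil of order $k$ has at least $J$ regular points.

**Proof:** Write $G^\circ=EXS^\top$, where $X=\operatorname{diag}(x)$ and the binary matrices $E$ and $S$ select the end and start nodes of the unknown edges. Put $T_0=(I-G^\bullet)^{-1}$ and

$$U=CT_0E,\qquad V=S^\top T_0B,\qquad D=S^\top T_0E.$$

By Menger's theorem, some set of at most $k$ nodes meets every return path. For small known gains, the entries of $D$ are sums over walks. Cutting each walk at its first visit to this set shows that $\operatorname{rank}D\le k$. The minors of $D$ are rational functions of the known gains, so this holds whenever $T_0$ is defined.

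Write $D=PQ$, with $P$ of size $m\times k$ and $Q$ of size $k\times m$. The matrix inversion lemma gives $\det(I-G)=\det(I-G^\bullet)\det(I_k-QXP)$ and

$$F=CT_0B+UXV+UXP\,(I_k-QXP)^{-1}QXV.$$

Let $M$ be the observed value of $F$. Then $F-M$ is the Schur complement of the lower right block of

$$\begin{bmatrix}CT_0B-M&0\\0&-I_k\end{bmatrix}+\begin{bmatrix}U\\Q\end{bmatrix}X\begin{bmatrix}V&P\end{bmatrix}. \tag{5}$$

The coefficient $H_\alpha$ of $x_\alpha$ in (5) has rank at most one. At each regular solution, (5) has rank $k$ and the $m$ matrices $\Lambda H_\alpha R$ are independent.

If $m=bc$, we are done. If $m<bc$, add generic rank-one matrices $H_{m+1},\dots,H_{bc}$. As $H$ ranges over the rank-one matrices, the products $\Lambda HR$ span $\mathbb C^{c\times b}$. The added matrices therefore complete a basis at each of the $J$ solutions. These solutions, padded with zeros, are regular points. ∎

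For the converse we use one explicit graph.

**Definition 5.** The network $\mathcal N_k$ has $bc$ unknown edges with pairwise disjoint endpoints. Its other nodes are $b$ excited nodes, $c$ measured nodes, $k$ *entry* nodes and $k$ *exit* nodes. Known edges go:

- from every excited or entry node to the start of every unknown edge;
- from the end of every unknown edge to every measured or exit node;
- from the $\ell$-th exit node to the $\ell$-th entry node, for $\ell=1,\dots,k$.

We call the last $k$ edges the *feedback edges*. Without them the network is separable, and $F=UXV$ is a linear combination of $bc$ generic rank-one matrices. These matrices are independent, so the separable network is generically globally identifiable.

Now give the feedback edges gain one. In (5) we then have $CT_0B=0$, and we can take for $U,V,P,Q$ the matrices of the other known gains. These four matrices are arbitrary.

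**Proposition 3.2.** Suppose a real elementary pencil of order $k$ has $J\ge1$ real regular points. Then $\mathcal N_k$ has real gains $G$, with unit feedback gains, that admit $J$ real regular solutions $X_1,\dots,X_J$. For at least $2^{-k}J$ of them, including $G$ itself, all leading principal minors of $I_k-QX_\nu P$ are positive.

**Proof:** Let $x^1,\dots,x^J$ be the points. Each $Z(x^\nu)$ has rank $k$. After multiplying the pencil on both sides by generic real matrices, the lower right $k\times k$ block of each $Z(x^\nu)$ has nonzero leading principal minors. At least $2^{-k}J$ points have the same signs for these $k$ minors. Let $x^1$ be one of them, and translate $x^1$ to the origin.

Factor the lower right block of $H_0$ as $-W_1W_2$, with $W_1$ lower triangular and $W_2$ upper triangular. Multiply the last $k$ rows of the pencil by $W_1^{-1}$ and its last $k$ columns by $W_2^{-1}$. Then use these rows and columns to clear the off-diagonal blocks of $H_0$, which does not change the lower right block of $Z(x)$. Since $H_0$ has rank $k$, it is now $\operatorname{diag}(0,-I_k)$.

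The pencil is still real and elementary, so it has the form (5) for $\mathcal N_k$, with $M=0$. The leading principal minors of $I_k-QX_\nu P$ are the ratios of the earlier minors at $x^\nu$ to those at $x^1$. They are all nonzero, so every $X_\nu$ is a well-posed regular solution. They are positive for the points with the chosen signs. Take for $G$ the solution $X_1$. ∎

## IV. COMBINATORIAL CHARACTERIZATION

In this section $m=bc$. As in [4], an *assignation* $\sigma$ is a bijection from the unknown edges $1,\dots,m$ to the measurement-excitation pairs. We view the pair $\sigma(\alpha)=(\sigma_C(\alpha),\sigma_B(\alpha))$ as a cell in a rectangle with $c$ rows and $b$ columns, and write $\alpha$ in that cell.

**Definition 6.** An assignation is *standard* if its entries increase along rows and down columns, that is, if it is a standard Young tableau. An index $\alpha<m$ is a *descent* if $\sigma_C(\alpha+1)>\sigma_C(\alpha)$. We define $N(b,c,k)$ as the number of standard assignations with at most $c-1+k$ descents.

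The first entry of each row but the first follows a descent, and the first entry of a column never does. Hence the number of descents satisfies

$$c-1\le\operatorname{des}\sigma\le c-1+(b-1)(c-1).$$

We use two classical facts.

**Lemma 4.1.**

1. ([17, Example 19.10]) The $\bar c\times\bar b$ matrices of rank at most $k$ form an irreducible variety of codimension $bc$ and degree $\Pi(b,c,k)$.
2. ([18, Proposition 7.19.12 and Section 7.21]) The number of semistandard $c\times b$ tableaux with entries in $\{1,\dots,c+k\}$ is
$$\Pi(b,c,k)=\sum_{\sigma\text{ standard}}\binom{m+c-1+k-\operatorname{des}\sigma}{m}.$$

Regular points of a pencil are isolated points of the intersection of the variety in part 1 with an affine subspace. By Bézout's inequality, a pencil of order $k$ therefore has at most $\Pi(b,c,k)$ regular points.

Part 2 can be rewritten as

$$\sum_{k\ge0}\Pi(b,c,k)z^k=\frac{1}{(1-z)^m}\sum_{k\ge0}N(b,c,k)z^k, \tag{6}$$

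which proves formula (2).

### A. One Solution for Each Assignation

For a cell $(i,j)$ of the $\bar c\times\bar b$ grid, put

$$\theta(i,j)=(i-1)\bar b+j,\qquad \eta(i,j)=\frac{ij}{3\bar b\bar c}\in(0,\tfrac13].$$

Thus $\theta$ numbers the cells in reading order. For $t>1$, define the real pencil

$$Z(x)_{ij}=t^{\eta(i,j)}+\sum_{\alpha=1}^m x_\alpha\,t^{\alpha\theta(i,j)}. \tag{7}$$

It is elementary, since $\theta$ is the sum of a function of $i$ and a function of $j$.

**Proposition 4.1.** For all sufficiently large $t$, the pencil (7) has at least $N(b,c,k)$ real regular points.

**Proof:** Fix a standard assignation $\sigma$ with at most $c-1+k$ descents. We use it to select $m$ cells of the grid, called holes, and choose $x$ so that the leading terms of (7) cancel there. The other cells form $k$ staircases, each of which will carry a matrix of rank one.

*Step 1: the holes.* Define

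$$i_\alpha=\bar c-\#\{\text{descents }\beta\ge\alpha\},\qquad \pi_\alpha=i_\alpha-\sigma_C(\alpha),\qquad j_\alpha=\sigma_B(\alpha)+\pi_\alpha.$$

The numbers $i_\alpha$ lie in $\{1,\dots,\bar c\}$ and are nondecreasing in $\alpha$. If $\alpha<\beta$ and $\beta$ lies in a lower row of the rectangle, then one of $\alpha,\dots,\beta-1$ is a descent, so $i_\alpha<i_\beta$.

Written in the cells $\sigma(\alpha)$, the numbers $i_\alpha$ thus increase weakly along rows and strictly down columns. It follows that $0\le\pi_\alpha\le k$, and that $\pi$ increases weakly along rows and down columns.

The *hole* of $\alpha$ is the grid cell $(i_\alpha,j_\alpha)=\sigma(\alpha)+(\pi_\alpha,\pi_\alpha)$. Put $\theta_\alpha=\theta(i_\alpha,j_\alpha)$. We claim that

$$1\le\theta_{\alpha+1}-\theta_\alpha\le\bar b,\qquad\theta_m=\bar b\bar c. \tag{8}$$

- If $\alpha$ is not a descent, standardness puts $\alpha+1$ strictly to the right of $\alpha$. Then $i_{\alpha+1}=i_\alpha$ and $j_{\alpha+1}>j_\alpha$.
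- If $\alpha$ is a descent, then $\alpha+1$ is weakly to the left of $\alpha$. Otherwise the cell $(\sigma_C(\alpha),\sigma_B(\alpha+1))$ would hold an integer strictly between them. Then $i_{\alpha+1}=i_\alpha+1$ and $j_{\alpha+1}\le j_\alpha$.

Both cases give the inequalities in (8). Finally, $\sigma(m)=(c,b)$ and $\pi_m=k$, which gives $\theta_m=\bar b\bar c$.

*Step 2: the orders of magnitude.* Let $\eta_*=\eta(i_1,j_1)$, and introduce new variables $\xi_1,\dots,\xi_m$ by

$$x_\alpha=t^{\eta_*}\prod_{\beta\le\alpha}\bigl(-\xi_\beta\,t^{-\theta_\beta}\bigr). \tag{9}$$

At a cell with $\theta(i,j)=\theta$, the $\alpha$-th term of the sum in (7) has $t$-exponent $\eta_*+\sum_{\beta\le\alpha}(\theta-\theta_\beta)$. Put $\varphi(\theta)=\sum_\beta\max(\theta-\theta_\beta,0)$. The largest exponent in $Z_{ij}$ is then

$$\omega_{ij}=\begin{cases}\eta(i,j)&\text{if }\theta\le\theta_1,\\ \varphi(\theta)+\eta_*&\text{if }\theta>\theta_1.\end{cases}$$

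It is attained by one term if the cell is not a hole, and by two consecutive terms if it is a hole. The coefficient of $t^{\omega_{ij}}$ is

$$\zeta_{ij}(\xi)=\begin{cases}\prod_{\beta:\,\theta_\beta<\theta}(-\xi_\beta)&\text{if $(i,j)$ is not a hole},\\[2pt] (1-\xi_\alpha)\prod_{\beta<\alpha}(-\xi_\beta)&\text{if $(i,j)$ is the hole of }\alpha.\end{cases} \tag{10}$$

We claim that for all adjacent rows and columns,

$$\omega_{i+1,j+1}-\omega_{i+1,j}>\omega_{i,j+1}-\omega_{ij}. \tag{11}$$

The four cells have numbers $\theta$, $\theta+1$, $\theta+\bar b$ and $\theta+\bar b+1$. If $\theta+\bar b+1\le\theta_1$, then $\omega=\eta$ on all four, and (11) follows from the definition of $\eta$.

Otherwise, let $\beta$ be the largest index with $\theta_\beta\le\theta+\bar b$. By (8), $\beta<m$ and $\theta_\beta\ge\theta_{\beta+1}-\bar b>\theta$. The contribution of $\varphi$ to the difference of the two sides of (11) is the number of holes with numbers in $(\theta,\theta+\bar b]$, which is thus at least one. The values of $\eta$ contribute at least $-\frac23$. This proves (11).

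*Step 3: the staircases.* Consider the diagonals $j-i=d$ of the grid, each read from its upper left end. The hole of $\alpha$ is obtained by sliding $\sigma(\alpha)$ by $\pi_\alpha$ steps along its diagonal, and $\pi$ is nondecreasing along each diagonal. Hence exactly $\pi_\alpha$ non-holes precede the hole of $\alpha$ on its diagonal.

A diagonal with $-c\le d\le b$ contains $k$ non-holes. Beyond this range there are no holes, and the number of cells drops by one per diagonal. For $\ell=1,\dots,k$, let $\Gamma_\ell$ consist of the $\ell$-th non-hole of every diagonal with $\ell-\bar c\le d\le\bar b-\ell$. The sets $\Gamma_\ell$ partition the non-holes.

The cells $\sigma(\alpha)$ with $\pi_\alpha<\ell$ form a Young diagram $\lambda_\ell$. Their holes are precisely those that precede the $\ell$-th non-hole on their diagonal. This non-hole is therefore the first cell of the diagonal outside $\lambda_\ell$, shifted by $(\ell-1,\ell-1)$.

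If $(i,j)$ is the first cell outside a Young diagram on one diagonal, then the first such cell on the next diagonal is $(i-1,j)$ or $(i,j+1)$. So $\Gamma_\ell$ is a staircase from $(\bar c,\ell)$ to $(\ell,\bar b)$, made of unit steps up or to the right.

*Step 4: a rank-one matrix for each staircase.* Attach a nonzero variable $\chi_{ij}$ to every non-hole. The cells of $\Gamma_\ell$ form a spanning tree of the bipartite graph on rows $\ell,\dots,\bar c$ and columns $\ell,\dots,\bar b$. There is thus a unique rank-one matrix $Y_\ell$, supported on these rows and columns, whose entries on $\Gamma_\ell$ are $t^{\omega_{ij}}\chi_{ij}$.

Each entry in its support is a Laurent monomial in $\chi$ times $t^{\hat\omega_{ij}}$. Here $\hat\omega$ is the sum of a function of $i$ and a function of $j$, and agrees with $\omega$ on $\Gamma_\ell$.

Put $\delta=\omega-\hat\omega$. By (11), the increment $\delta_{i,j+1}-\delta_{ij}$ is strictly increasing in $i$. It vanishes in the row where $\Gamma_\ell$ steps from column $j$ to column $j+1$. Along each row, $\delta$ therefore strictly decreases until it reaches $\Gamma_\ell$, is zero on $\Gamma_\ell$, and strictly increases afterwards. Hence $\hat\omega_{ij}<\omega_{ij}$ off $\Gamma_\ell$.

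*Step 5: the solution.* Consider the system

$$t^{-\omega_{ij}}\Bigl(Z(x(\xi))-\sum_{\ell=1}^kY_\ell(\chi)\Bigr)_{ij}=0\qquad\text{for all }(i,j). \tag{12}$$

It has $\bar b\bar c$ equations and $\bar b\bar c$ unknowns $(\xi,\chi)$. By Steps 2 and 4, its left side is $\zeta_{ij}(\xi)-\chi_{ij}$ at a non-hole and $\zeta_{ij}(\xi)$ at a hole, up to finitely many Laurent monomials multiplied by negative powers of $t$.

The limit system for $t\to\infty$ has the real zero $\xi=(1,\dots,1)$, $\chi_{ij}=\zeta_{ij}(\xi)=\pm1$. By (10), its Jacobian there is triangular with diagonal entries $\pm1$. The left sides of (12) converge near this point together with their derivatives. For large $t$, the implicit function theorem gives a real zero of (12), with invertible Jacobian, that tends to this point.

*Step 6: regularity and distinctness.* Write $\sum_\ell Y_\ell=Y'Y''$, where $Y'$ has $k$ columns, $Y''$ has $k$ rows, and both depend smoothly on $\chi$. At the zero just found, let $\Lambda$ and $R$ be bases of the left kernel of $Y'$ and the right kernel of $Y''$. They contain at least $c$ and $b$ vectors, respectively.

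The map $H\mapsto\Lambda HR$ is surjective, and it annihilates every derivative of $Y'Y''$. Since the Jacobian of (12) is invertible, these derivatives and $H_1,\dots,H_m$ together span all $\bar c\times\bar b$ matrices. So the $bc$ matrices $\Lambda H_\alpha R$ span the target space.

The two kernels must then have dimensions exactly $c$ and $b$. Thus $Y'$, $Y''$ and $Z(x)=Y'Y''$ have rank $k$, and $x$ is regular.

Finally, (9) gives

$$\frac{\log|x_\alpha|}{\log t}\longrightarrow\eta_*-\theta_1-\dots-\theta_\alpha.$$

Since $0<\eta_*<1$, these limits determine the integers $\theta_\alpha$, and hence the diagonal of each $\sigma(\alpha)$. They determine $\sigma$, because a standard assignation fills each diagonal in order. Distinct assignations therefore give distinct points for large $t$. ∎

### B. There Are No Other Solutions

We now interpolate between arbitrary and elementary pencils. A pencil is of *class $s$* if $H_\alpha=u_\alpha v_\alpha^\top$ for $1\le\alpha\le s$. Let $n(s,k)$ be the largest number of regular points of a pencil of order $k$ and class $s$, and put $n(s,-1)=0$. We have seen that $n(s,k)\le\Pi(b,c,k)$.

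The pencils of given order and class are parametrized by an affine space. The parameters that attain the maximum form a nonempty constructible set. This set is open in the usual topology, because regular points persist. It therefore contains a nonempty Zariski open set, and is dense.

**Lemma 4.2.** For $0\le s<m$ and $k\ge0$,

$$n(s,k)\ge n(s+1,k)+n(s,k-1). \tag{13}$$

**Proof:** For $k=0$ this holds because class $s+1$ is contained in class $s$. Let $k\ge1$, and take a pencil of class $s+1$ with $n(s+1,k)$ regular points. After a change of bases, $H_{s+1}=e_1e_1^\top$. Choose a further matrix $W$, and put

$$\hat Z(\hat x)=H_0+\sum_{\alpha\ne s+1}\hat x_\alpha H_\alpha+\hat x_{s+1}W.$$

Deleting the first row and column of $\hat Z$ gives a pencil $\hat Z'$ of order $k-1$ and class $s$.

Varying $W$ and slightly perturbing the data other than $H_{s+1}$ preserves the regular points of the original pencil. It also moves $\hat Z'$ through an open set of parameters. By density, we may assume that $\hat Z'$ has $n(s,k-1)$ regular points. After adding a small multiple of $W$ to $H_0$, we may also assume that all of them have $\hat x_{s+1}\ne0$.

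Now replace $H_{s+1}$ by $e_1e_1^\top+\varepsilon W$ in the original pencil. The result $Z_\varepsilon$ has class $s$. For small $\varepsilon$, the original $n(s+1,k)$ regular points persist and stay bounded.

To find more, substitute $x_{s+1}=\hat x_{s+1}/\varepsilon$ and $x_\alpha=\hat x_\alpha$ for $\alpha\ne s+1$. Then

$$Z_\varepsilon(x)=\hat Z(\hat x)+\frac{\hat x_{s+1}}{\varepsilon}\,e_1e_1^\top.$$

The Schur complement of its $(1,1)$ entry has entries

$$\hat Z_{ij}-\frac{\varepsilon\,\hat Z_{i1}\hat Z_{1j}}{\hat x_{s+1}+\varepsilon\hat Z_{11}},\qquad i,j\ge2.$$

Near a regular point of $\hat Z'$, this matrix is analytic in $(\hat x,\varepsilon)$ and equals $\hat Z'$ at $\varepsilon=0$. Take a second Schur complement, with respect to a $(k-1)\times(k-1)$ block that is invertible at that point. By the implicit function theorem, the result has a nearby nondegenerate zero for small $\varepsilon$.

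For $\varepsilon\ne0$, the two successive complements equal the Schur complement of an invertible $k\times k$ block of $Z_\varepsilon$. We thus obtain $n(s,k-1)$ regular points of $Z_\varepsilon$. They differ from the previous ones, since $|x_{s+1}|\to\infty$ as $\varepsilon\to0$. ∎

**Proposition 4.2.** An elementary pencil of order $k$ has at most $N(b,c,k)$ regular points.

**Proof:** Put $f_s(z)=\sum_kn(s,k)z^k$, and let $\succeq$ denote coefficientwise inequality. Lemma 4.2 says that $(1-z)f_s\succeq f_{s+1}$. Multiplication by $1/(1-z)$ preserves $\succeq$, so $f_0\succeq f_m/(1-z)^m$. Together with the degree bound and (6), this gives

$$\frac{\sum_kN(b,c,k)z^k}{(1-z)^m}=\sum_k\Pi(b,c,k)z^k\succeq f_0\succeq\frac{f_m}{(1-z)^m}.$$

By Proposition 4.1, the series $f_m-\sum_kN(b,c,k)z^k$ has nonnegative coefficients. We have just shown that its product with $(1-z)^{-m}$ has nonpositive coefficients. It is therefore zero, and $n(m,k)=N(b,c,k)$. ∎

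### C. The Worst-Case Ambiguity

**Theorem 4.1.** Let $b,c\ge1$ and $k\ge0$.

1. Every generically locally identifiable network with $b$ excitations, $c$ measurements and return number at most $k$ has ambiguity at most $N(b,c,k)$.
2. The network $\mathcal N_k$ has $2bc+b+c+2k$ nodes, and is obtained by adding $k$ known edges to a generically globally identifiable separable network. It is generically locally identifiable, and its ambiguity is exactly $N(b,c,k)$. On a nonempty open set of real gains, all its solutions are real.

**Proof:** For almost all $G$, the matrix $I-G^\bullet$ is invertible and all solutions are regular, by Lemma 2.1. Part 1 then follows from Propositions 3.1 and 4.2.

By Propositions 4.1 and 3.2, $\mathcal N_k$ has real gains with $N(b,c,k)$ real regular solutions. It is thus generically locally identifiable, by Theorem 2.1. Since $K$ is square, these solutions persist under all small perturbations of the gains, and they stay real under real perturbations.

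The ambiguity is therefore at least $N(b,c,k)$, and equals it by part 1. Removing the exceptional algebraic set of Lemma 2.1 from the real neighborhood leaves a nonempty open set on which there are no further solutions. ∎

**Corollary 4.1.** Consider the networks with $b$ excitations, $c$ measurements and return number at most $k$.

1. Generic local identifiability implies generic global identifiability for all of them if and only if $k=0$ or $\min(b,c)=1$.
2. For $k=1$, the largest ambiguity is $\binom{b+c}{b}-bc$.
3. For $k\ge(b-1)(c-1)$, the largest ambiguity is
$$\frac{(bc)!}{\prod_{i=1}^c\prod_{j=1}^b(i+j-1)}.$$
In particular, this is the largest ambiguity of any generically locally identifiable network with $b$ excitations and $c$ measurements.

**Proof:** Formula (2) gives $N(b,c,0)=1$ and part 2. If $\min(b,c)=1$, there is only one standard assignation. If $b,c\ge2$ and $k\ge1$, then

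$$N(b,c,k)\ge\binom{b+c}{b}-bc\ge1+\binom b2\binom c2\ge2,$$

by Vandermonde's identity. This proves part 1. In part 3, every standard assignation is counted, and their number is given by the hook length formula [18]. ∎

## V. STABLE NETWORKS

One might hope that the requirement $\rho(G)<1$ of [4] removes most solutions. We show that it does not lower the worst case. The reason is that the data depend only on the total gain of each feedback connection, while the spectral radius also depends on the lengths of its paths.

**Theorem 5.1.** Let $b,c\ge1$ and $k\ge0$. For each statement below, there is a network that satisfies it and has the following properties. It has $b$ excitations, $c$ measurements, $bc$ unknown edges and ambiguity $N(b,c,k)$, and it is obtained by adding $k$ known edges to a generically globally identifiable separable network.

1. On a nonempty open set of complex gains, all $N(b,c,k)$ solutions have spectral radius below one.
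2. On a nonempty open set of real gains $G$, all $N(b,c,k)$ solutions are real. At least $2^{-k}N(b,c,k)$ of them, including $G$, have spectral radius below one.

**Proof:** For $k=0$, the network $\mathcal N_0$ is acyclic and there is nothing to prove. Let $k\ge1$. Take the gains and solutions of $\mathcal N_k$ given by Propositions 4.1 and 3.2, and put $L_\nu=QX_\nu P$. For part 1, select all the solutions. For part 2, select those for which $I-L_\nu$ has positive leading principal minors. Define the open set

$$\mathcal O=\{\gamma\in\mathbb C^k:\ \det(I-\operatorname{diag}(\gamma)L_\nu)\ne0\text{ for all selected }\nu\}.$$

It contains $0$ and $\mathbf 1=(1,\dots,1)$.

*A path in $\mathcal O$.* The complement of an algebraic hypersurface in $\mathbb C^k$ is path-connected, so $0$ and $\mathbf 1$ are joined in $\mathcal O$.

For part 2, there is even a real path: raise the coordinates from 0 to 1 one at a time, in order. On each segment, the determinant is an affine function. Its values at the two ends are consecutive leading principal minors of $I-L_\nu$, the empty minor being 1. It therefore stays positive.

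Approximating by Bernstein polynomials, we obtain a polynomial path $\gamma:[0,1]\to\mathcal O$ from $0$ to $\mathbf 1$, which is real for part 2. It maps some complex neighborhood $\Omega$ of $[0,1]$ into $\mathcal O$.

*A disc in $\mathcal O$.* For $0<\tau<1$ and $|z|\le1$, the number $\log(1-\tau z)/\log(1-\tau)$ has real part between $-\log2/|\log(1-\tau)|$ and $1$. Its imaginary part has modulus at most $\pi/(2|\log(1-\tau)|)$. For $\tau$ close to one, it thus lies in $\Omega$.

Take a long truncation of its Taylor series, and divide it by its value at $z=1$. This gives a real polynomial $\psi$, with $\psi(0)=0$ and $\psi(1)=1$, that maps the closed unit disc into $\Omega$. Write

$$\gamma_\ell(\psi(z^5))=z^4f_\ell(z),\qquad f_\ell(z)=\sum_{j\ge1}f_{\ell j}z^j.$$

Then $f_\ell(1)=1$.

*The network.* For each $\ell$, add a node $o_\ell$ to the measured side of $\mathcal N_k$. For each nonzero coefficient $f_{\ell j}$, join the $\ell$-th exit node to $o_\ell$ by a new path of $j$ known edges whose gains have product $f_{\ell j}$. Let the $\ell$-th feedback edge start from $o_\ell$ instead of the exit node.

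Since $f_\ell(1)=1$, the function $F$ and its solutions are unchanged. Without its $k$ feedback edges, the network is still separable and generically globally identifiable.

Every cycle passes through an entry node. Eliminating all the other nodes gives, for the solution $G_\nu$,

$$\det(I-zG_\nu)=\det\bigl(I_k-\operatorname{diag}(\gamma(\psi(z^5)))\,L_\nu\bigr). \tag{14}$$

For a selected $\nu$, the right side is nonzero whenever $|z|\le1$. Hence $\rho(G_\nu)<1$.

Regular solutions and strict bounds on the spectral radius persist under small perturbations of all gains. We conclude as in the proof of Theorem 4.1. ∎

The stable solutions in part 2, read as constant real transfer functions, meet all three standing assumptions of [4]. We do not bound the number of nodes added in this proof.

## VI. CONCLUSION

This work set out to find how far the equivalence between local and global identifiability extends beyond separable networks.

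In the single-frequency setting, its generic form holds for all networks with no return path, and for all networks with a single excitation or a single measurement. For every other choice of $b$, $c$ and $k$, it fails for some network. The worst failure is given exactly by $N(b,c,k)$, and $k$ added known edges are enough to produce it.

Two questions remain open. We can make all $N(b,c,k)$ solutions real, or all of them stable, but we have proved only that a fraction $2^{-k}$ can be both in general. We do not know whether this loss is necessary. Also, the network in Example 1 is extremal and acyclic, and it would be interesting to determine the worst-case ambiguity of acyclic networks for all $b$, $c$ and $k$.
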